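\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\im}{im}

\title{A short proof of the equitable partition bound for linear multi-agent systems over matrix-weighted signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the upper bound of Zhao, Ji, Liu and Lin on the controllable subspace of a matrix-weighted signed network with general linear dynamics. The bound is stated for an equitable partition in which each leader is a cell by itself, and with a quotient Laplacian that keeps the edge signs. The first condition is implicit in the original proof. The second corrects the original definition, under which the bound is shown to be false. Firstly, the bound is proved without auxiliary lemmas, by evaluating the dynamics at states supported on one cell. Secondly, the resulting necessary condition for controllability is shown to need no restriction on the coefficient matrices. Finally, the same calculation is applied to switching graphs with a common equitable partition, to agents whose dynamics are constant on cells, and to the observability of undirected networks.
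\end{abstract}

\section{Introduction}

In a leader--follower multi-agent system, a few agents receive external inputs and influence the others through a network. Since the work of Tanner \cite{Tanner}, a basic question has been how the network limits the states that can be reached. Graph partitions give one answer. Equitable and almost equitable partitions were used for scalar weights in \cite{Rahmani,ZCC}, for signed networks in \cite{SHX,GW}, and for positive semi-definite matrix weights in \cite{Pan}.

Zhao, Ji, Liu and Lin \cite{ZJLL} treated matrix weights, signs and general linear agents together. Their main result \cite[Theorem~1]{ZJLL} holds under a compatibility condition on the coefficient matrices. It says that every controllable state is constant on the cells of an equitable partition and takes its values in the range of the input matrix. The proof has three stages. The first is an intertwining identity for the Laplacian, whose proof is omitted by analogy with \cite{Pan}. The second derives an intertwining identity for the closed-loop matrix by block matrix calculations. The third bounds the terms of the controllable subspace.

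I know of no other proof of the full statement. Later proofs of related bounds \cite{Zhao26,LZ} use the Laplacian without absolute values and do not give the restriction to the range of the input matrix. The shortest is that of Lan and Zhao \cite[Lemma~1 and Theorem~2]{LZ}, for first-order agents, and it is the closest to the argument below. It rests on the fact that an equitable partition makes the cell-wise constant vectors an invariant subspace. This idea is classical in algebraic graph theory \cite[Section~9.3]{GR} and in the study of network synchrony (see \cite{AD}), and it is not claimed here. The simplification in this paper is to apply it directly to the closed-loop matrix, one cell and one input direction at a time. The signs, the agent dynamics and the input matrix are then handled by a single formula.

The contributions are the following.

(1) The bound of \cite{ZJLL} is proved from that formula, with neither intertwining lemma. Each leader is assumed to be a cell by itself, as the original proof also requires.

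(2) The quotient Laplacian in the compatibility condition is corrected. The one printed in \cite{ZJLL} discards the signs, and with it the bound fails on a five-agent network. The corrected theorem covers every instance in which the invariance claimed in the original proof is true.

(3) For such partitions, the compatibility condition is removed from the necessary condition for controllability. This also holds for switching graphs that share the partition, for heterogeneous agents that agree within cells, and for observability on undirected graphs.

Section 2 fixes the notation and Section 3 describes the model. Section 4 contains the main proof and its consequences for controllability. Observability is treated in Section 5, examples are given in Section 6, and Section 7 concludes.

\section{Notations and Preliminaries}

The column space of a matrix $F$ is $\im(F)$, the Kronecker product is $\otimes$, and $\delta_{ij}$ is the Kronecker delta. Standard basis vectors are written $e_k$.

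Graph theory: A matrix-weighted signed graph $G$ has vertex set $V=\{1,\dots,n\}$ and may be directed. The edge from $t$ to $r\ne t$ has a nonzero symmetric weight $\mathcal A_{rt}\in\mathbb R^{d\times d}$, which is positive or negative semi-definite. In the first case we write $t\in N_{r+}$ and $|\mathcal A_{rt}|=\mathcal A_{rt}$. In the second case we write $t\in N_{r-}$ and $|\mathcal A_{rt}|=-\mathcal A_{rt}$. If there is no edge, both matrices are zero. The degree of $r$ is $d_r=\sum_t|\mathcal A_{rt}|$, and the Laplacian $L$ has blocks $L_{rt}=\delta_{rt}d_r-\mathcal A_{rt}$.

Graph partition: Let $\pi=\{V_1,\dots,V_s\}$ be a partition of $V$ into nonempty cells. A cell with one vertex is called trivial. The characteristic matrix $P_\pi\in\mathbb R^{nd\times sd}$ has $(r,j)$ block $I_d$ if $r\in V_j$, and $0$ otherwise. For $c\in\mathbb R^d$, the \emph{one-cell state} $z_j(c)\in\mathbb R^{nd}$ has the blocks
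\[
z_j(c)_r=\begin{cases}c,& r\in V_j,\\ 0,& r\notin V_j.\end{cases}
\]
For a subspace $U\subseteq\mathbb R^d$, let $S_\pi(U)$ be the space of states that are constant on each cell and have all their blocks in $U$. It is spanned by the $z_j(c)$ with $c\in U$, and its dimension is $s\dim U$.

\section{The Network Model with General Linear Dynamics}

Agents $1,\dots,m$ are the leaders. The state $x_r\in\mathbb R^d$ of agent $r$ obeys
\[
\dot x_r=Ax_r-BK\Big(d_rx_r-\sum_t\mathcal A_{rt}x_t\Big)+
\begin{cases}Cy_r,& r\le m,\\ 0,& r>m,\end{cases}
\]
where $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times p}$, $K\in\mathbb R^{p\times d}$ and $C\in\mathbb R^{d\times q}$, and $y_r$ is an external input. In stacked form,
\begin{equation}\label{sys}
\dot x=\tilde Lx+\tilde My,\qquad
\tilde L=I_n\otimes A-(I_n\otimes BK)L,\qquad
\tilde M=[e_1\ \cdots\ e_m]\otimes C.
\end{equation}
This is system (1) of \cite{ZJLL}. Its controllable subspace $\mathcal W$ is the smallest $\tilde L$-invariant subspace containing $\im(\tilde M)$. The system is controllable when $\mathcal W=\mathbb R^{nd}$.

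\section{Controllability and Equitable Partitions}

We first recall the equitable partitions of \cite{ZJLL} and define the quotient. Fixed, switching and heterogeneous networks are then considered in turn.

\begin{definition}
The partition $\pi$ is an \emph{equitable partition} (EP) of $G$ if, for all $i$ and $j$, each of the sums
\[
a^+_{ij}=\sum_{t\in V_j\cap N_{r+}}|\mathcal A_{rt}|,\qquad
a^-_{ij}=\sum_{t\in V_j\cap N_{r-}}|\mathcal A_{rt}|
\]
is the same for all $r\in V_i$. The vertices of $V_i$ then have the common degree $D_i=\sum_k(a^+_{ik}+a^-_{ik})$. The \emph{signed quotient Laplacian} has the blocks
\[
\Lambda_{ij}=\delta_{ij}D_i-(a^+_{ij}-a^-_{ij}).
\]
\end{definition}

For scalar adjacency matrices, signed quotients of this kind appear in \cite[Section~6]{Brown}.

\subsection{The case of a fixed graph}

Put $\tilde P_\pi=P_\pi(I_s\otimes C)$. Its columns are the states $z_j(Ce_k)$, so $\im(\tilde P_\pi)=S_\pi(\im C)$. In the terminology of \cite{ZJLL}, \emph{the matrix $Q$ exists} if there are matrices $Q_1$ and $Q_{ij}$ such that
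\begin{equation}\label{Q}
AC=CQ_1,\qquad BK\Lambda_{ij}C=CQ_{ij}\qquad(1\le i,j\le s).
\end{equation}
Read column by column, \eqref{Q} says exactly that $\im(C)$ is invariant under $A$ and under every $BK\Lambda_{ij}$.

\begin{theorem}\label{main}
Let $\pi$ be an EP of $G$ in which each leader forms a trivial cell. Let $U\supseteq\im(C)$ be a subspace of $\mathbb R^d$ that is invariant under $A$ and under every $BK\Lambda_{ij}$. Then $\mathcal W\subseteq S_\pi(U)$. In particular, if the matrix $Q$ exists, then
\[
\mathcal W\subseteq\im(\tilde P_\pi).
\]
\end{theorem}

\begin{proof}
Let $c\in U$. At the one-cell state $z_j(c)$, the equation of an agent $r\in V_i$ gives
\begin{equation}\label{key}
\big(\tilde Lz_j(c)\big)_r
=\delta_{ij}Ac-BK\Big(\delta_{ij}d_r-\sum_{t\in V_j}\mathcal A_{rt}\Big)c
=\delta_{ij}Ac-BK\Lambda_{ij}c,
\end{equation}
because $d_r=D_i$ and $\sum_{t\in V_j}\mathcal A_{rt}=a^+_{ij}-a^-_{ij}$. The right side lies in $U$ and is the same for all $r\in V_i$. Since these states span $S_\pi(U)$, this space is $\tilde L$-invariant. Each leader is a cell, so every column of $\tilde M$ is a one-cell state $z_j(Ce_k)\in S_\pi(U)$. Hence $\mathcal W\subseteq S_\pi(U)$. The last assertion is the case $U=\im(C)$.
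\end{proof}

\begin{corollary}\label{cor}
Let $\pi$ be an EP with $s$ cells in which each leader forms a trivial cell. For arbitrary $A$, $B$, $K$ and $C$, one has $\dim\mathcal W\le sd$. Thus system \eqref{sys} can be controllable only if all cells of $\pi$ are trivial.
\end{corollary}

\begin{proof}
Take $U=\mathbb R^d$ in Theorem \ref{main}.
\end{proof}

\begin{remark}
Formula \eqref{key} replaces Lemmas 1 and 2 of \cite{ZJLL}. No intertwining matrix is assembled and no product of block matrices is expanded. The formula also shows that \eqref{Q} serves only to keep the blocks inside $\im(C)$ and has no part in keeping them equal within a cell. For this reason Corollary \ref{cor} needs neither the matrix $Q$ nor an invertible $C$, which are assumed in Corollaries 1 and 2 of \cite{ZJLL}, respectively.
\end{remark}

The next two remarks compare the hypotheses of Theorem \ref{main} with the printed ones.

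\begin{remark}
The condition on the leaders is absent from the statement of \cite[Theorem~1]{ZJLL}, but it is used in the first line of its proof. It is necessary whenever $C\ne0$. Indeed, $\mathcal W$ then contains a state that is nonzero at a given leader and zero elsewhere. Such a state is constant on cells only if that leader is a cell.
\end{remark}

\begin{remark}
In \cite{ZJLL}, condition \eqref{Q} is written with a matrix $L_\pi$ that is asserted to satisfy $LP_\pi=P_\pi L_\pi$. Formula \eqref{key} with $A=0$ and $B=K=I_d$ shows that $[\Lambda_{ij}]$ satisfies this identity. It is the only such matrix, because $P_\pi$ has full column rank. However, the printed formula for $L_\pi$ is built from the unsigned sums $a^+_{ij}+a^-_{ij}$, and with that formula the bound is false (Example \ref{ex:sign}).

The correction loses no case in which the original argument works. Suppose that $AC=CQ_1$ and that $\im(\tilde P_\pi)$ is $\tilde L$-invariant, as claimed in \cite[Lemma~2]{ZJLL}. For $c\in\im(C)$, the left side of \eqref{key} and the vector $Ac$ both lie in $\im(C)$. Hence so does $BK\Lambda_{ij}c$, and \eqref{Q} holds.
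\end{remark}

\subsection{The case of switching graphs}

Let the graph switch among $G_1,\dots,G_\ell$, with the leaders fixed:
\begin{equation}\label{sw}
\dot x=\tilde L_\sigma x+\tilde My.
\end{equation}
Here $\sigma$ is piecewise constant with finitely many switches. Let $\mathcal C$ be the set of states that some switching signal and input steer to zero.

\begin{theorem}\label{switch}
Suppose that one partition $\pi$ and one subspace $U$ satisfy the hypotheses of Theorem \ref{main} for all of $G_1,\dots,G_\ell$. Then $\mathcal C\subseteq S_\pi(U)$. In particular, $\dim\mathcal C\le sd$ for every common EP with $s$ cells in which each leader forms a trivial cell.
\end{theorem}

\begin{proof}
By the proof of Theorem \ref{main}, the space $S=S_\pi(U)$ contains $\im(\tilde M)$ and is invariant under each $\tilde L_k$. It is therefore invariant under $e^{\tau\tilde L_k}$ for all real $\tau$. On an interval $[\alpha,\beta]$ spent in mode $k$,
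\[
x(\alpha)=e^{(\alpha-\beta)\tilde L_k}x(\beta)-\int_\alpha^\beta e^{(\alpha-\tau)\tilde L_k}\tilde My(\tau)\,d\tau .
\]
So $x(\beta)\in S$ implies $x(\alpha)\in S$, and a trajectory that ends at zero starts in $S$. For the last assertion take $U=\mathbb R^d$.
\end{proof}

\begin{remark}
Theorem 2 of \cite{ZJLL} allows a different EP for each graph and bounds $\dim\mathcal C$ through their least upper bound. Theorem \ref{switch} is narrower in this respect. Example \ref{ex:switch} shows that the wider statement is false.
\end{remark}

\subsection{The case of heterogeneous agents}

Suppose now that all agents of the cell $V_i$ use matrices $A_i$ and $B_i$ in place of $A$ and $B$.

\begin{theorem}
Let $\pi$ be an EP in which each leader forms a trivial cell, with dynamics constant on cells as above. If a subspace $U\supseteq\im(C)$ is invariant under all $A_i$ and all $B_iK\Lambda_{ij}$, then $\mathcal W\subseteq S_\pi(U)$. For arbitrary coefficient matrices, the system can be controllable only if all cells of $\pi$ are trivial.
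\end{theorem}

\begin{proof}
The right side of \eqref{key} becomes $\delta_{ij}A_ic-B_iK\Lambda_{ij}c$. It still lies in $U$ and is the same for all $r\in V_i$. So $S_\pi(U)$ is again invariant and contains $\im(\tilde M)$. For the last assertion take $U=\mathbb R^d$.
\end{proof}

The last assertion is \cite[Theorem~3]{ZJLL} without its compatibility condition.

\section{Observability of Undirected Networks}

Let the leaders be measured through the output $\tilde M^Tx$.

\begin{theorem}
Suppose that $\mathcal A_{rt}=\mathcal A_{tr}$ for all $r$ and $t$. Let $\pi$ be an EP in which each leader forms a trivial cell and some cell is nontrivial. Then system \eqref{sys} with output $\tilde M^Tx$ is unobservable, for arbitrary $A$, $B$, $K$ and $C$.
\end{theorem}

\begin{proof}
Here $L^T=L$, so $\tilde L^Tz_j(c)=z_j(A^Tc)-Lz_j(K^TB^Tc)$. As in \eqref{key}, the block of this vector at $r\in V_i$ is $\delta_{ij}A^Tc-\Lambda_{ij}K^TB^Tc$. Thus the proper subspace $S_\pi(\mathbb R^d)$ is $\tilde L^T$-invariant, and it contains $\im(\tilde M)$. The pair $(\tilde L^T,\tilde M)$ is therefore uncontrollable, which is the claim by duality.
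\end{proof}

This is the duality argument of \cite[Theorem~6]{ZJLL}, again without a compatibility condition.

\section{Examples}

In each example there are five agents, the graphs are undirected, and agent 1 is the only leader. We take $A=0$ and $B=K=I_d$, so that $\tilde L=-L$.

\begin{example}[The bound is attained]\label{ex:tight}
Let $d=2$ and let the edges have the weights
\[
\mathcal A_{12}=\mathcal A_{13}=I_2,\qquad
\mathcal A_{24}=\mathcal A_{35}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\mathcal A_{25}=\mathcal A_{34}=\begin{pmatrix}-2&1\\1&-2\end{pmatrix}.
\]
The partition $\pi=\{\{1\},\{2,3\},\{4,5\}\}$ is an EP. With $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, its signed quotient Laplacian is
\[
[\Lambda_{ij}]=\begin{pmatrix}2I_2&-2I_2&0\\-I_2&5I_2&-2X\\0&-2X&4I_2\end{pmatrix}.
\]
If $C$ is a single column $c$, then
\begin{equation}\label{calc}
\tilde M=(c,0,0,0,0),\qquad L\tilde M=(2c,-c,-c,0,0),\qquad (L^2\tilde M)_4=2Xc.
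\end{equation}
Take $c=(1,1)^T$. Then $Xc=c$, so \eqref{Q} holds, and Theorem \ref{main} places $\mathcal W$ in the three-dimensional space $\im(\tilde P_\pi)$. By \eqref{calc}, the vectors $\tilde M$, $L\tilde M$ and $L^2\tilde M$ are independent. Hence $\mathcal W=\im(\tilde P_\pi)$.
\end{example}

\begin{example}[The quotient must keep the signs]\label{ex:sign}
Keep the graph and the partition of Example \ref{ex:tight}, and take $c=(1,0)^T$. Every unsigned sum $a^+_{ij}+a^-_{ij}$ is one of $0$, $I_2$, $2I_2$ and $4I_2$. So all blocks of the quotient printed in \cite{ZJLL} are multiples of $I_2$, and the compatibility condition written with those blocks holds. By \eqref{calc}, however, $(L^2\tilde M)_4=(0,2)^T\notin\im(C)$. Hence $\mathcal W\not\subseteq\im(\tilde P_\pi)$.
\end{example}

\begin{example}[Separate partitions do not suffice under switching]\label{ex:switch}
Let $d=1$ and $C=1$, with unit weights. Let $G_1$ be the cycle through $2,3,4,5$, with vertex 1 isolated. Let $G_2$ have the single edge $\{1,2\}$. These graphs have the EPs
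\[
\pi_1=\{\{1\},\{2,3,4,5\}\},\qquad \pi_2=\{\{1\},\{2\},\{3,4,5\}\},
\]
respectively. Since $\pi_2$ refines $\pi_1$, their least upper bound has at most three cells, whichever way the refinement order is oriented.

By \cite{SGL}, the set $\mathcal C$ for system \eqref{sw} is the smallest subspace that contains $\im(\tilde M)$ and is invariant under every mode. Here $\tilde M=e_1$, and the Laplacians $L_1$ and $L_2$ satisfy
\[
L_2e_1=e_1-e_2,\qquad L_1e_2=2e_2-(e_3+e_5),\qquad L_1(e_3+e_5)=2(e_3+e_5)-2e_2-2e_4.
\]
So $\mathcal C$ contains $e_1$, $e_2$, $e_3+e_5$ and $e_4$, and $\dim\mathcal C\ge4>3$.
\end{example}

\section{Conclusion}

The equitable partition bound of \cite{ZJLL}, with leaders in trivial cells and with the signed quotient Laplacian, was proved by one evaluation of the dynamics at one-cell states. Neither qualification can be dropped. The proof showed that the compatibility condition is used only to confine the agents' states to the range of the input matrix. It was therefore removed from the necessary conditions for fixed graphs, for switching graphs with a common partition, for dynamics that are constant on cells, and for the observability of undirected networks.

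\end{document}
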